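# The Lattices of Strong Admissibility in Abstract Dialectical Frameworks: Characterisation and Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

The strongly admissible interpretations of a finite abstract dialectical framework (ADF) are known to form a lattice whose top is the grounded interpretation. We determine which lattices occur and how many there are. The lattices of ADFs with $n$ arguments are exactly the finite join-distributive lattices of height at most $n$. A corresponding characterisation holds for infinite ADFs, when arbitrary Boolean acceptance conditions are allowed and justifications are required to be well-founded.

For finite frameworks, the lattice determines a least graph of links. This gives exact characterisations for acyclic ADFs, support-free ADFs, frameworks with collective attacks (SETAFs), and Dung's frameworks (AFs) under three-valued semantics. With $\beta_n=\binom{n}{\lfloor n/2\rfloor}$, the number of non-isomorphic lattices on $n$ arguments is $2^{(1+o(1))\beta_n}$ for ADFs, $2^{(1/2+o(1))\beta_n}$ for SETAFs, and $3^{n^2/4+O(n\log n)}$ for AFs.

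## 1 Introduction

Dung's abstract argumentation frameworks (AFs) [1] describe a debate by its arguments and the attacks between them. Abstract dialectical frameworks (ADFs) [2, 3] give each argument a Boolean acceptance condition, so that support and collective attack can also be expressed. In both formalisms, the grounded semantics returns the conclusions that can be reached without circular reasoning.

To justify one such conclusion, a part of the grounded interpretation is often enough. The parts that contain their own non-circular justification are called *strongly admissible*. For AFs the notion is due to Baroni and Giacomin [4]. Caminada and Dunne [5] studied the lattices of strongly admissible sets and labellings, and Caminada [6] considered infinite, finitary AFs.

Keshavarzi Zafarghandi, Verbrugge and Verheij [7] defined strong admissibility for finite ADFs. Their main theorem says that the strongly admissible interpretations form a lattice, with the trivial interpretation at the bottom and the grounded interpretation at the top. Later work added algorithms and a comparison with the notion for AFs [8], and analysed the complexity of reasoning [9].

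These results do not say which lattices occur, or how the answer depends on the links that a framework may use. Such realisability questions have been studied for other three-valued semantics [10, 11]. We answer them for strong admissibility, and so strengthen the theorem of [7] in three ways.

First, we replace the lattice property by a necessary and sufficient condition. A set of interpretations is the set of strongly admissible interpretations of an ADF exactly when it is an *antimatroid* on a consistent set of literals (Theorem 3.5). The lattices that occur are exactly the complete, strongly atomic, semimodular and completely meet-semidistributive ones (Theorem 3.7). These two statements allow infinite ADFs, with arbitrary Boolean acceptance conditions and well-founded justifications. With $n$ arguments, one obtains exactly the finite join-distributive lattices of height at most $n$.

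Second, for finite frameworks we show that the abstract lattice determines which links are needed (Theorem 3.11). From this we derive exact characterisations for acyclic ADFs, support-free ADFs, SETAFs and AFs (Theorems 3.11 and 3.12 and Corollary 3.13).

Third, for each of these classes we find the asymptotic value of the logarithm of the number of lattices on $n$ arguments (Theorem 3.18). Compared with general ADFs, forbidding support halves this logarithm, whereas forbidding cycles leaves it asymptotically unchanged. For AFs, forbidding cycles divides it by $\log_2 3$.

We build on the theory of antimatroids. The correspondence between finite antimatroids and join-distributive lattices goes back to Dilworth [12] and Edelman [13]. The lattice-theoretic step of Theorem 3.7 is a variant of its infinite version, due to Adaricheva and Nation [14]. Korte and Lovász showed that finite antimatroids are generated by precedence rules and have a unique minimal description by critical circuits; see [15, 16]. Our rule systems and dependency graphs adapt these ideas to acceptance conditions. Two of our upper bounds use enumeration theorems of Kleitman [17] and Alekseev [18].

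Our lower bound also shows that there are $2^{(1+o(1))\beta_n}$ antimatroids on $n$ points. Echenique [19] estimated the number of the closely related path-independent choice rules, but we do not know of an earlier determination of the constant in the exponent.

Section 2 fixes the definitions. Section 3 proves the three groups of results in the order above, and Section 4 closes with some open questions.

## 2 Formal Preliminaries

We recall ADFs and strong admissibility, then the subclasses of interest, and finally the notions needed from lattice theory. Throughout, $X+e$ and $X-e$ stand for $X\cup\{e\}$ and $X\setminus\{e\}$. Logarithms have base 2.

### 2.1 Abstract Dialectical Frameworks

**Definition 2.1** ([2, 3]). An *ADF* is a triple $D=(A,L,C)$ consisting of a set $A$ of arguments, a set $L\subseteq A\times A$ of links, and a family $C=\{\varphi_a\}_{a\in A}$. The *acceptance condition* $\varphi_a$ is a Boolean function of the truth values of the *parents* of $a$, the arguments $b$ with $(b,a)\in L$.

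The set $A$ may be infinite unless we say otherwise. We write acceptance conditions as formulas, with infinite conjunctions and disjunctions where needed.

The *literals* of an argument $a$ are the *positive* literal $a$ and the *negative* literal $\neg a$. We write $\arg(\ell)$ for the argument of a literal $\ell$. An *interpretation* is a consistent set $v$ of literals. It makes $a$ true if $a\in v$, false if $\neg a\in v$, and undecided otherwise. In this notation the information order $\le_i$ is inclusion, and the trivial interpretation is $\emptyset$. An interpretation is *two-valued* if it decides every argument.

The *characteristic operator* is defined by
$$
\begin{aligned}
a\in\Gamma_D(v)&\iff \varphi_a\text{ is true in every two-valued }w\supseteq v,\\
\neg a\in\Gamma_D(v)&\iff \varphi_a\text{ is false in every two-valued }w\supseteq v.
\end{aligned}
$$
It is a monotone map on interpretations. Whether $\ell\in\Gamma_D(v)$ depends only on the values that $v$ gives to the parents of $\arg(\ell)$.

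The *grounded interpretation* $\mathit{grd}(D)$ is the least fixed point of $\Gamma_D$. It is the limit of the increasing sequence $g_0=\emptyset$, $g_{\alpha+1}=\Gamma_D(g_\alpha)$, with unions taken at limit ordinals.

In [7], an argument is strongly acceptable or deniable if its value is forced by some of its parents, which must in turn be strongly acceptable or deniable without appeal to arguments already visited. The next definition unfolds this recursion into a tree.

**Definition 2.2.** A *justification* of a literal $\ell$ in an interpretation $v$ is a rooted tree without infinite branches. Its nodes are labelled by literals of $v$, its root is labelled $\ell$, and the following conditions hold.

- If a node has label $k$ and $P$ is the set of labels of its children, then $P$ consists of literals of parents of $\arg(k)$, and $k\in\Gamma_D(P)$.
- No label occurs twice on a branch.

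The interpretation $v$ is *strongly admissible* if each of its literals has a justification in $v$. We write $\mathit{sadm}(D)$ for the set of these interpretations, ordered by inclusion, and say that $D$ *realises* this set.

For finite ADFs, the second condition already excludes infinite branches, and this is the notion of [7].

**Example 2.3** ([7]). Let $\varphi_a=\top$, $\varphi_b=a\wedge\neg c$, $\varphi_c=\neg b\wedge d$ and $\varphi_d=\bot$. The strongly admissible interpretations are
$$\emptyset,\ \{a\},\ \{\neg d\},\ \{a,\neg d\},\ \{\neg c,\neg d\},\ \{a,\neg c,\neg d\},\ \{a,b,\neg c,\neg d\}.$$
In the last one, $b$ is justified by $a$ and $\neg c$, and $\neg c$ is justified by $\neg d$.

### 2.2 Abstract Argumentation Frameworks and Other Subclasses

A link $(b,a)$ is *supporting* if changing $b$ from false to true never changes $\varphi_a$ from true to false. It is *attacking* if this change never turns $\varphi_a$ from false to true. An ADF is *bipolar* if every link is supporting or attacking, *support-free* if every link is attacking, and *acyclic* if its *link graph* $(A,L)$ has no directed cycle.

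We treat AFs and SETAFs [20] as finite ADFs, identifying equivalent acceptance conditions. Their lattices therefore consist of three-valued interpretations (labellings), rather than extensions.

**Definition 2.4.** An *AF* is a finite ADF in which $\varphi_a=\bigwedge_{(b,a)\in L}\neg b$ for every $a$. A *SETAF* is a finite ADF in which every $\varphi_a$ is a conjunction of non-empty disjunctions of negative literals.

The SETAFs are the finite support-free ADFs whose acceptance conditions are all satisfiable [11]. In an AF, the parents of $a$ are called its *attackers*, and
$$
\begin{aligned}
a\in\Gamma_D(v)&\iff \neg b\in v\text{ for every attacker }b\text{ of }a,\\
\neg a\in\Gamma_D(v)&\iff b\in v\text{ for some attacker }b\text{ of }a.
\end{aligned}\tag{1}
$$

### 2.3 Antimatroids and Lattices

**Definition 2.5.** An *antimatroid* on a set $E$ is a family $\mathcal F$ of subsets of $E$, called *feasible*, with the following properties.

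- $E$ is feasible, and every union of feasible sets is feasible. In particular, $\emptyset$ is feasible.
- (*Augmentation.*) If $X\subsetneq Y$ are feasible, then $X+e$ is feasible for some $e\in Y\setminus X$.

We say that $X$ *enables* $e$ if $e\notin X$ and both $X$ and $X+e$ are feasible.

By closure under unions, if $X$ enables $e$, then so does every feasible superset of $X$ that omits $e$.

For finite $E$, augmentation can be replaced by the usual axiom of *accessibility*: every non-empty feasible set has an element whose removal leaves a feasible set. Indeed, accessibility lets us list $Y$ so that all initial segments are feasible, and the first element outside $X$ then augments $X$. Conversely, repeated augmentation of $\emptyset$ gives accessibility.

An antimatroid is a complete lattice under inclusion. Joins are unions, and the meet of a family is the largest feasible subset of its intersection.

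**Definition 2.6.** Write $x\prec y$ if $y$ covers $x$. A complete lattice is

- *strongly atomic* if $x<z$ implies $x\prec y\le z$ for some $y$;
- *semimodular* if $x\prec y$ implies, for every $z$, that $x\vee z=y\vee z$ or $x\vee z\prec y\vee z$;
- *completely meet-semidistributive* if, for every non-empty family $(z_j)$, the equalities $y\wedge z_j=x$ for all $j$ imply $y\wedge\bigvee_j z_j=x$.

An element $m$ is *completely meet-irreducible* if there is a least element $m^*$ strictly above it.

Every finite lattice is complete and strongly atomic. A finite lattice with the other two properties is called *join-distributive*. The *height* of a finite lattice is the number of steps in a longest chain.

The following standard lemma (compare [14, Lemma 5]) recovers an antimatroid from its lattice.

**Lemma 2.7.** *Let $\mathcal F$ be an antimatroid on $E$. Every $e\in E$ is enabled by some feasible set. Moreover, the isomorphism type of the lattice $\mathcal F$ determines $\mathcal F$ up to renaming the elements of $E$.*

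*Proof.* Let $M_e$ be the union of all feasible sets that omit $e$. By augmentation, $M_e$ enables some element, and by maximality this element is $e$.

Every feasible proper superset of $M_e$ contains $e$. So $M_e$ is completely meet-irreducible with $M_e^*=M_e+e$, and the map $e\mapsto M_e$ is injective.

Conversely, let $X$ be completely meet-irreducible. By augmentation, $X^*=X+e$ for some $e\notin X$. Then $X\subseteq M_e$ and $X^*\not\subseteq M_e$, so $X=M_e$.

Thus $E$ is in bijection with the completely meet-irreducible elements. Each feasible set $X$ is recovered from the order as $\{e: X\not\subseteq M_e\}$. ∎

## 3 The Lattices of Strongly Admissible Interpretations

### 3.1 The Realisable Sets of Interpretations Are the Antimatroids

In this subsection ADFs may be infinite. We begin by replacing justifications with ranks, in the spirit of the min-max numberings of [5].

**Lemma 3.1.** *An interpretation $v$ is strongly admissible in $D$ if and only if it has a* ranking, *that is, a map $\rho$ from $v$ to the ordinals such that*
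$$\ell\in\Gamma_D(\{k\in v:\rho(k)<\rho(\ell)\})\quad\text{for all }\ell\in v.$$

*Proof.* Given a ranking, we construct by induction on $\rho(\ell)$ a justification of $\ell$ along whose branches the rank strictly decreases. Below a root labelled $\ell$, attach the justifications of all $k\in v$ such that $\rho(k)<\rho(\ell)$ and $\arg(k)$ is a parent of $\arg(\ell)$.

Conversely, a tree without infinite branches has an ordinal height. Let $\rho(\ell)$ be the least height of a justification of $\ell$ in $v$. In a justification of that height, the subtrees at the children of the root are justifications of smaller height. Hence $\ell\in\Gamma_D(P)$ for a set $P\subseteq v$ of literals of smaller rank. By monotonicity, $\rho$ is a ranking. ∎

For finite ADFs, the first two items of the next lemma are proved in [7].

**Lemma 3.2.** *Let $D$ be an ADF and let $g=\mathit{grd}(D)$.*

1. *$g$ is the greatest element of $\mathit{sadm}(D)$.*
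2. *$\mathit{sadm}(D)$ is closed under arbitrary unions.*
3. *For $v\in\mathit{sadm}(D)$ and a literal $\ell\notin v$, we have $v+\ell\in\mathit{sadm}(D)$ if and only if $\ell\in\Gamma_D(v)$.*
4. *$\mathit{sadm}(D)$ is an antimatroid on $g$.*

*Proof.* (1) Assigning to $\ell\in g$ the least $\alpha$ with $\ell\in g_{\alpha+1}$ gives a ranking of $g$. If $v$ has a ranking, then induction on the rank shows that every $\ell\in v$ lies in $\Gamma_D(g)=g$.

(2) Let the interpretations $v_j$ have rankings $\rho_j$. Their union $v$ is contained in $g$, so it is consistent. For $\ell\in v$ put $\rho(\ell)=\min\{\rho_j(\ell):\ell\in v_j\}$. If $j$ attains this minimum, then
$$\{k\in v_j:\rho_j(k)<\rho_j(\ell)\}\subseteq\{k\in v:\rho(k)<\rho(\ell)\}.$$
By monotonicity, $\rho$ is a ranking of $v$.

(3) If $v+\ell$ has a ranking, then $\ell\in\Gamma_D(P)\subseteq\Gamma_D(v)$ for some $P\subseteq v$. Conversely, let $\ell\in\Gamma_D(v)$. Then $\ell\in\Gamma_D(g)=g$, so $v+\ell$ is consistent. Extend a ranking of $v$ by giving $\ell$ a rank above all the others.

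(4) Only augmentation remains. Let $v\subsetneq w$ be strongly admissible, and choose $\ell\in w\setminus v$ of least rank in a ranking of $w$. All literals of $w$ of smaller rank lie in $v$. So $\ell\in\Gamma_D(v)$, and item 3 applies. ∎

For the converse we turn an antimatroid into acceptance conditions. We state the construction in a form that can be reused for the subclasses.

**Definition 3.3.** Let $g$ be an interpretation over $A$, and let $V$ be an antimatroid on $g$. A *rule system* for $V$ assigns to each $e\in g$ a family $\mathcal B_e$ of subsets of $g-e$ such that, for all $Y\in V$ with $e\notin Y$,
$$Y\text{ enables }e\iff B\subseteq Y\text{ for some }B\in\mathcal B_e.$$
Put $\psi_e=\bigvee_{B\in\mathcal B_e}\bigwedge_{d\in B}d$. The ADF $D_{\mathcal B}$ over $A$ has the acceptance conditions
$$
\varphi_a=\begin{cases}\psi_a&\text{if }a\in g,\\ \neg\psi_{\neg a}&\text{if }\neg a\in g,\\ \neg a&\text{otherwise.}\end{cases}
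$$
The parents of $a$ are the arguments occurring in $\varphi_a$.

**Lemma 3.4.** *The ADF $D_{\mathcal B}$ is bipolar and realises $V$. If $d$ occurs in a member of $\mathcal B_e$, then the link $(\arg(d),\arg(e))$ is supporting when $d$ and $e$ have the same sign, and attacking when they have opposite signs.*

*Proof.* Each $\psi_e$ is monotone in the literals of the consistent set $g$. This gives the statement about links. The remaining links are self-attacks, so $D_{\mathcal B}$ is bipolar.

Write $\Gamma$ for its characteristic operator. We claim that, for every $Y\in V$ and every literal $\ell\notin Y$,
$$\ell\in\Gamma(Y)\iff Y+\ell\in V.\tag{2}$$
There are three cases.

- Let $\ell\in g$. Then $\ell\in\Gamma(Y)$ means that $\psi_\ell$ holds in all two-valued extensions of $Y$. One such extension falsifies every literal of $g\setminus Y$. Hence $\ell\in\Gamma(Y)$ exactly when $Y$ contains a member of $\mathcal B_\ell$, which gives (2).
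- Let $\ell$ be the complement of some $e\in g$. By Lemma 2.7, some $X\in V$ enables $e$, so $e\in\Gamma(X)\subseteq\Gamma(g)$ by the first case. Since $\Gamma(g)$ is consistent and contains $\Gamma(Y)$, both sides of (2) are false.
- Let $a=\arg(\ell)$ be undecided in $g$. Then $a$ is undecided in $Y$ and $\varphi_a=\neg a$, so both sides are again false.

By (2) and Lemma 3.2(3), a common member of the antimatroids $V$ and $\mathit{sadm}(D_{\mathcal B})$ enables the same literals in both. Let $v$ belong to either antimatroid, and let $w$ be the union of all common members contained in $v$. Then $w$ is a common member. If $w\ne v$, augmentation gives $\ell\in v\setminus w$ such that $w+\ell$ belongs to one antimatroid, and hence to both. This contradicts the choice of $w$. So $v=w$, and the two antimatroids are equal. ∎

**Theorem 3.5.** *Let $V$ be a set of interpretations over a set $A$ of arguments. The following are equivalent.*

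1. *$V=\mathit{sadm}(D)$ for an ADF $D$ over $A$.*
2. *$V=\mathit{sadm}(D)$ for a bipolar ADF $D$ over $A$.*
3. *$V$ is an antimatroid on some interpretation $g$.*

*In that case, $g$ is the grounded interpretation of every ADF that realises $V$.*

*Proof.* Lemma 3.2 gives (1)⇒(3) and the last statement, and (2)⇒(1) is immediate. For (3)⇒(2), let $\mathcal B_e$ consist of all sets that enable $e$. This is a rule system, so Lemma 3.4 applies. ∎

**Example 3.6.** Consider the AF in which $a$ and $b$ are unattacked and both attack $c$. Its strongly admissible interpretations are all subsets of $\{a,b,\neg c\}$ except $\{\neg c\}$. The lattice is not modular, since
$$\{a\}\vee(\{b,\neg c\}\wedge\{a,\neg c\})=\{a\},\qquad(\{a\}\vee\{b,\neg c\})\wedge\{a,\neg c\}=\{a,\neg c\}.$$

We now pass to abstract lattices. The order dual of [14, Theorem 10] characterises the lattices of antimatroids among the strongly atomic lattices in which every element is a meet of completely meet-irreducibles. The complete form of semidistributivity makes the latter assumption unnecessary, and we include the argument.

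**Theorem 3.7.** *Let $\Lambda$ be a lattice.*

1. *$\Lambda\cong\mathit{sadm}(D)$ for some, possibly infinite, ADF $D$ if and only if $\Lambda$ is complete, strongly atomic, semimodular and completely meet-semidistributive.*
2. *For finite $n$, $\Lambda\cong\mathit{sadm}(D)$ for some ADF $D$ with $n$ arguments if and only if $\Lambda$ is a finite join-distributive lattice of height at most $n$.*

*In both cases $D$ can be chosen bipolar.*

*Proof.* (1) For necessity, it suffices by Theorem 3.5 to consider an antimatroid. By augmentation, it is strongly atomic and its covers have the form $X\prec X+e$. As joins are unions, it is semimodular.

Suppose that $Y\wedge Z_j=X$ for all $j$, but $Y\wedge\bigcup_jZ_j\supsetneq X$. By augmentation, $X$ enables some $e\in Y\cap\bigcup_jZ_j$. For a $j$ with $e\in Z_j$, this gives $X+e\subseteq Y\wedge Z_j=X$, a contradiction. So the antimatroid is completely meet-semidistributive.

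For sufficiency, let $\Lambda$ have the four properties, and let $E$ be its set of completely meet-irreducible elements. Put
$$h(x)=\{m\in E:x\not\le m\}.$$
The map $h$ takes arbitrary joins to unions and takes the top element to $E$.

We first show that $h(y)\setminus h(x)$ is a singleton whenever $x\prec y$. Let
$$Z=\{z: x\le z,\ y\not\le z\}=\{z:y\wedge z=x\}.$$
This set contains $x$, so by complete meet-semidistributivity it has a greatest element $m$. Every $z>m$ satisfies $z\ge y$. Hence $m\in E$, with $m^*=m\vee y$.

Let $p$ be any member of $E\cap Z$. Semimodularity gives $p=x\vee p\prec y\vee p$, so $p^*=y\vee p$. If $p<m$, then $y\le p^*\le m$, which is false. Thus $h(y)\setminus h(x)=E\cap Z=\{m\}$.

Next, $h$ is an order embedding. Suppose that $s\not\le t$. Put $x=s\wedge t$, choose $y$ with $x\prec y\le s$, and take $Z$ and $m$ as above. Then $t\in Z$, so $t\le m$, while $s\not\le m$. Hence $h(s)\not\subseteq h(t)$.

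Strong atomicity and the statement about covers now give augmentation in $h(\Lambda)$. So $h(\Lambda)$ is an antimatroid on $E$ that is isomorphic to $\Lambda$. Regard the members of $E$ as positive literals and apply Theorem 3.5.

(2) An antimatroid on $k$ elements has height $k$. So the lattice of an ADF $D$ with $n$ arguments is finite and join-distributive, of height $|\mathit{grd}(D)|\le n$. Conversely, the construction above represents a finite join-distributive lattice of height $k\le n$ as an antimatroid on $k$ elements. Identify these with $k$ positive literals over a set of $n$ arguments, and apply Theorem 3.5. ∎

For instance, the five-element diamond is not meet-semidistributive and the pentagon is not semimodular. Neither is the lattice of any ADF.

### 3.2 The Lattice Determines the Necessary Links

From now on all ADFs and antimatroids are finite. We associate a directed graph with each antimatroid. Theorem 3.11 shows that it is the least link graph needed to realise the lattice.

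**Definition 3.8.** Let $\mathcal F$ be an antimatroid on $E$. Its *dependency graph* $G(\mathcal F)$ has vertex set $E$. It has an arc $d\to e$ if there is a feasible set $X$ such that $X$ enables $d$, $X+d$ enables $e$, and $X$ does not enable $e$. We put $P(e)=\{d:d\to e\}$. An element $e$ is

- a *source* if $P(e)=\emptyset$;
- *conjunctive* if a feasible set $X$ omitting $e$ enables $e$ exactly when $P(e)\subseteq X$;
- *disjunctive* if a feasible set $X$ omitting $e$ enables $e$ exactly when $P(e)\cap X\ne\emptyset$.

By Lemma 2.7, these notions depend only on the lattice. We may therefore write $G(\Lambda)$ for a finite join-distributive lattice $\Lambda$.

**Example 3.9.** In Example 2.3 the arcs are $a\to b$, $\neg c\to b$ and $\neg d\to\neg c$. The link $(b,c)$ gives no arc, although $\varphi_c$ depends on $b$.

**Lemma 3.10.** *Let $X$ enable $e$, and let $Y$ be feasible with $e\notin Y$ and $X\cap P(e)\subseteq Y$. Then $Y$ enables $e$. In particular, $e$ is a source if and only if $\emptyset$ enables $e$.*

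*Proof.* The set $X\cup Y$ enables $e$. By augmentation, there is a chain of feasible sets from $Y$ to $X\cup Y$ that adds one element of $X\setminus Y$ at each step. If $Y$ did not enable $e$, some step would lead from a set that does not enable $e$ to one that does. The element added in this step would lie in $(X\setminus Y)\cap P(e)$, which is empty.

If $e$ is a source, apply this with $Y=\emptyset$ and any $X$ that enables $e$. Conversely, if $\emptyset$ enables $e$, then so does every feasible set omitting $e$, and no arc ends in $e$. ∎

By Lemma 3.10, the families
$$\mathcal B_e=\{X\cap P(e):X\text{ enables }e\}\tag{3}$$
form a rule system for any antimatroid on an interpretation.

**Theorem 3.11.** *Let $A$ be finite, and let $V$ be an antimatroid on an interpretation $g$ over $A$.*

1. *Every ADF realising $V$ has the link $(\arg(d),\arg(e))$ for each arc $d\to e$ of $G(V)$.*
2. *Some bipolar ADF realising $V$ has just these links, together with a self-attack on each argument that $g$ leaves undecided.*

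*Consequently, let $\mathcal G$ be a class of finite directed graphs closed under isomorphisms and subgraphs. A finite join-distributive lattice $\Lambda$ is the lattice of an ADF with link graph in $\mathcal G$ if and only if $G(\Lambda)\in\mathcal G$.*

*Proof.* (1) Let $D$ realise $V$, and let $X$ witness $d\to e$. By Lemma 3.2(3), $e\in\Gamma_D(X+d)\setminus\Gamma_D(X)$. Hence $\arg(d)$ is a parent of $\arg(e)$.

(2) Apply Lemma 3.4 to the rule system (3). The resulting ADF has no links other than those stated. It has the self-attacks by construction and the other links by item 1.

For the last statement, item 1 embeds $G(\Lambda)$ in the link graph of every ADF with lattice $\Lambda$. Conversely, represent $\Lambda$ as an antimatroid on a two-valued interpretation. Item 2 then gives an ADF with link graph $G(\Lambda)$. ∎

The theorem applies, for example, to acyclic graphs, planar graphs, and graphs of bounded in-degree or treewidth. We next restrict the acceptance conditions.

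**Theorem 3.12.** *Let $A$ be finite, and let $V$ be an antimatroid on an interpretation $g$ over $A$. Call $V$* alternating *if every arc of $G(V)$ joins literals of opposite signs.*

1. *$V$ is realised by a support-free ADF if and only if it is alternating.*
2. *$V$ is realised by a SETAF if and only if it is alternating and all sources are positive.*
3. *$V$ is realised by an AF if and only if it is alternating, all positive literals of $g$ are conjunctive, and all negative literals of $g$ are disjunctive.*

*Proof.* (1) Let a support-free ADF $D$ realise $V$, and let $X$ witness $d\to e$. Thus $e\in\Gamma_D(X+d)\setminus\Gamma_D(X)$, and $X$ leaves $\arg(d)$ undecided.

Suppose that $d=b$ and $e=a$ are both positive. Then $\varphi_a$ is true in all two-valued extensions of $X$ that make $b$ true. As $(b,a)$ is attacking, it is also true in those that make $b$ false. So $e\in\Gamma_D(X)$, a contradiction.

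Suppose that $d=\neg b$ and $e=\neg a$. Then $\varphi_a$ is false in all two-valued extensions of $X$ that make $b$ false, and hence also in those that make $b$ true. This is again a contradiction. So $V$ is alternating.

Conversely, if $V$ is alternating, then by Lemma 3.4 the ADF obtained from (3) is support-free.

(2) A condition $\varphi_a$ is unsatisfiable exactly when $\neg a\in\Gamma_D(\emptyset)$. If $D$ realises $V$, then by Lemmas 3.2(3) and 3.10 this happens exactly when $\neg a$ is a source of $G(V)$. The claim follows from item 1.

(3) Let an AF realise $V$. By item 1, $V$ is alternating.

Let $e=a$ be a positive literal of $g$, and put $N=\{\neg b:b\text{ attacks }a\}$. By equation (1), a feasible set omitting $e$ enables $e$ exactly when it contains $N$. The definition of an arc therefore gives $P(e)\subseteq N$, so every set enabling $e$ contains $P(e)$. Conversely, by Lemmas 2.7 and 3.10, every feasible set that omits $e$ and contains $P(e)$ enables $e$. Thus $e$ is conjunctive.

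Let $e=\neg a$ be a negative literal of $g$, and put $N=\{b:b\text{ attacks }a\}$. A feasible set omitting $e$ enables $e$ exactly when it meets $N$. Again $P(e)\subseteq N$, so every such set that meets $P(e)$ enables $e$. If a set disjoint from $P(e)$ enabled $e$, then $\emptyset$ would enable $e$ by Lemma 3.10, although $\emptyset$ does not meet $N$. Thus $e$ is disjunctive.

Conversely, under the stated conditions the families
$$
\mathcal B_e=\begin{cases}\{P(e)\}&\text{if $e$ is positive},\\ \{\{d\}:d\in P(e)\}&\text{if $e$ is negative}\end{cases}\tag{4}
$$
form a rule system. As $V$ is alternating, every acceptance condition of $D_{\mathcal B}$ is equivalent to the conjunction of the negations of its parents. So $D_{\mathcal B}$ is an AF, and it realises $V$ by Lemma 3.4. ∎

A *bipartition* of a directed graph is a division of its vertices into two, possibly empty, sides such that every arc joins different sides.

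**Corollary 3.13.** *A finite join-distributive lattice $\Lambda$ is the lattice of*

1. *a finite support-free ADF if and only if $G(\Lambda)$ has a bipartition;*
2. *a SETAF if and only if $G(\Lambda)$ has a bipartition with all sources on one side;*
3. *an AF if and only if $G(\Lambda)$ has a bipartition into a side of conjunctive vertices and a side of disjunctive vertices.*

*When such a framework exists, its least possible number of arguments is the height of $\Lambda$.*

*Proof.* By Lemma 2.7, the antimatroid of $\Lambda$ is unique up to renaming, and the size of its ground set is the height of $\Lambda$. Placing it on an interpretation amounts to choosing a distinct argument and a sign for each element. Apply Theorem 3.12, with the two signs as the two sides. ∎

**Example 3.14.** In Example 3.9 the underlying undirected graph is a path, and the sources $a$ and $\neg d$ are at distance three. So the lattice of Example 2.3 is the lattice of a support-free ADF, but of no SETAF.

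The ADF with $\varphi_a=\varphi_b=\top$, $\varphi_c=a\vee b$ and $\varphi_d=a\wedge c$ has the arcs $a\to c$, $c\to d$ and $a\to d$. They are witnessed by $\emptyset$, $\{a\}$ and $\{b,c\}$, respectively. Because of this triangle, no finite support-free ADF has the same lattice.

The ADF with $\varphi_a=\varphi_b=\top$, $\varphi_c=a\vee d$ and $\varphi_d=b\vee c$ has the arcs $c\to d$ and $d\to c$, witnessed by $\{a\}$ and $\{b\}$. Hence no finite acyclic ADF has the same lattice.

### 3.3 The Number of Lattices

Let $\beta_n=\binom{n}{\lfloor n/2\rfloor}$, so that $\beta_n\sim2^n\sqrt{2/(\pi n)}$. We use two published results; Pippenger [21] gives further proofs of both.

- **Kleitman [17].** The number $M(n)$ of monotone Boolean functions of $n$ variables satisfies $\log M(n)=(1+o(1))\beta_n$.
- **Alekseev [18].** The number of intersection-closed families of subsets of an $n$-element set is $2^{(1+o(1))\beta_n}$. By complementation, the same holds for union-closed families.

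By Lemma 2.7, any $K$ distinct antimatroids on a fixed $n$-element set give at least $K/n!$ non-isomorphic lattices.

The classical lower bound for $M(n)$ makes one free choice for each set in a middle layer of the Boolean lattice. Applied to a single acceptance condition on the other $n-1$ arguments, it gives only about $\beta_n/2$ choices. The next lemma makes free choices on many layers at once, by attaching the layers to successive steps in a long chain of union-closed families.

**Lemma 3.15.** *Fix $r\ge1$. As $n\to\infty$, there are at least $2^{(1-2^{-r}-o(1))\beta_n}$ antimatroids on an $n$-element set whose dependency graphs are acyclic. For $r=1$ they can be chosen so that all vertices but one are sources.*

*Proof.* Split the ground set into $R=\{1,\dots,r\}$ and a set $B$ of size $m=n-r$. Put $q=2^r-1$ and $\max\emptyset=0$.

*A chain of families on $R$.* List the subsets of $R$ as $Y_0=\emptyset,Y_1,\dots,Y_q$ in order of increasing maximum. Among sets with the same maximum, list larger sets first. Let $\mathcal H_t=\{Y_0,\dots,Y_t\}$. The order gives the following property.

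> (∗) If $Y\in\mathcal H_t$, then $\mathcal H_t$ contains every subset of $R$ with a smaller maximum than $Y$, and every superset of $Y$ with the same maximum as $Y$.

The union of two sets has the same maximum as one of them, so $\mathcal H_t$ is closed under unions. Also, $Y-\max Y\in\mathcal H_t$ for every non-empty $Y\in\mathcal H_t$.

*The antimatroids.* For a monotone map $\tau:2^B\to\{0,\dots,q\}$ with $\tau(\emptyset)=0$ and $\tau(B)=q$, put
$$\mathcal F_\tau=\{Z\cup Y: Z\subseteq B,\ Y\in\mathcal H_{\tau(Z)}\}.$$
This family contains $\emptyset$ and $B\cup R$. If $Z\cup Y$ and $Z'\cup Y'$ belong to it, then $Y$ and $Y'$ both lie in $\mathcal H_{\tau(Z\cup Z')}$, and so does $Y\cup Y'$. Hence $\mathcal F_\tau$ is closed under unions. It is also accessible: remove $\max Y$ if $Y\neq\emptyset$, and any element of $Z$ otherwise. So $\mathcal F_\tau$ is an antimatroid. It determines $\tau$, since exactly $\tau(Z)+1$ feasible sets meet $B$ in $Z$.

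*Acyclicity.* The empty set enables every element of $B$, so these elements are sources. Let $j<k$ belong to $R$, and let $X=Z\cup Y$ omit $j$ and enable $k$. Then both $Y$ and $Y+k$ lie in $\mathcal H_{\tau(Z)}$.

If $\max Y<k$, then $Y+j$ has a smaller maximum than $Y+k$. Otherwise $Y+j$ is a superset of $Y$ with the same maximum. In both cases (∗) gives $Y+j\in\mathcal H_{\tau(Z)}$, so $X$ already enables $j$. Thus there is no arc $k\to j$. All arcs go from $B$ to $R$ or upwards within $R$, and the graph is acyclic.

For $r=1$, the single element of $R$ is not a source, because $\tau(\emptyset)=0$.

*Counting.* Let $s=\lfloor m/2\rfloor$, and take $n$ so large that $s+q<m$. Put $\tau(Z)=0$ for $|Z|\le s$ and $\tau(Z)=q$ for $|Z|>s+q$. For each $Z$ of size $s+t$ with $1\le t\le q$, choose
$$\tau(Z)\in\{t-1,t\}$$
freely. Every resulting map is monotone, since no value on one layer exceeds a value on a higher layer. As $r$ is fixed, the number of binary choices is
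$$\sum_{t=1}^{q}\binom{m}{s+t}=(q+o(1))\beta_{n-r}=(1-2^{-r}+o(1))\beta_n.\qquad∎$$

The next lemma shows that, without support, the case $r=1$ is asymptotically optimal.

**Lemma 3.16.** *Support-free ADFs with $n$ arguments have at most $2^{(1/2+o(1))\beta_n}$ non-isomorphic lattices.*

*Proof.* Let the grounded interpretation have $i$ literals of one sign and $j\le i$ of the other. Then $i+j\le n$ and $j\le n/2$. By Lemma 3.4, the antimatroid is determined by the functions $\psi_e$ of the rule system (3). By Theorem 3.12, each $\psi_e$ is a monotone function of the literals whose sign is opposite to that of $e$. So for given $i$ and $j$ there are at most $M(j)^iM(i)^j$ lattices.

For the first factor, $i\log M(j)\le n2^{n/2}=o(\beta_n)$. For the second, Kleitman's theorem gives, uniformly in $j\le n/2$,
$$j\log M(i)\le j\log M(n-j)=(1+o(1))\,j2^{-j}\sqrt{\frac n{n-j}}\;\beta_n.$$
The coefficient $j2^{-j}\sqrt{n/(n-j)}$ is at most $1/2+o(1)$ for $j\le3$, and at most $\sqrt2/4$ for $4\le j\le n/2$. Summing over the at most $(n+1)^2$ pairs $(i,j)$ proves the bound. ∎

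In an AF, an accepted and a denied argument can be related by attacks in four ways. The proof of the next lemma shows that a mutual attack is never needed, while the other three ways can be chosen independently for almost all such pairs in a suitable framework.

**Lemma 3.17.** *AFs with $n$ arguments have $3^{n^2/4+O(n\log n)}$ non-isomorphic lattices. Acyclic AFs with $n$ arguments have $2^{n^2/4+O(n\log n)}$.*

*Proof.* *Upper bounds.* Let $V$ be realised by an AF whose grounded interpretation has $i$ positive and $j$ negative literals. By the rule system (4), $V$ is determined by the signs and by $G(V)$. Arcs can occur only on the $ij\le n^2/4$ pairs consisting of a positive literal $e$ and a negative literal $d$.

No such pair carries both arcs. Indeed, suppose that $d\to e$. A feasible set containing $e$ can be built from $\emptyset$ one element at a time. Since $e$ is conjunctive, $d$ is present when $e$ is added. So every feasible set containing $e$ contains $d$. An arc $e\to d$ would require a feasible set $X+e$ that omits $d$.

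Each pair therefore has three possibilities, which gives at most $(n+1)^2\,3^{n^2/4}$ lattices.

If the AF is acyclic, then so is $G(V)$, by Theorem 3.11. Once a topological order is chosen, each pair has two possibilities. This gives at most $(n+1)^2\,n!\,2^{n^2/4}$ lattices.

*Lower bounds.* Let $n$ be large, and let $k$ be least with $\beta_k\ge n$, so that $k=O(\log n)$. Split the arguments into sets $B$, $O$ and $I$ of sizes $k$, $\lfloor(n-k)/2\rfloor$ and $\lceil(n-k)/2\rceil$.

Assign to the arguments $x\in O$ distinct sets $B_x\subseteq B$ of size $\lfloor k/2\rfloor$, and let the members of $B_x$ attack $x$. For each pair $(x,y)\in O\times I$, choose exactly one of three options: $x$ attacks $y$, $y$ attacks $x$, or neither. There are no other attacks. By equation (1), every such AF has the grounded interpretation $B\cup\{\neg x:x\in O\}\cup I$.

We show that the choices can be read off from the strongly admissible interpretations. For $x\in O$ put
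$$v_x=(B\setminus B_x)\cup\{\neg x':x'\in O-x\}.$$
The members of $B$ are unattacked, and every $x'\in O-x$ has an attacker in $B_{x'}\setminus B_x$. So $v_x$ is strongly admissible for all choices. By equation (1) and Lemma 3.2(3), the following hold for $y\in I$.

- $v_x+y$ is strongly admissible exactly when $x$ does not attack $y$.
- In that case, $v_x\cup\{y,\neg x\}$ is strongly admissible exactly when $y$ attacks $x$.

We thus obtain $3^{|O||I|}$ distinct antimatroids on one set of $n$ literals. The $2^{|O||I|}$ choices with no attack from $I$ to $O$ give acyclic AFs. Since $|O||I|=n^2/4-O(n\log n)$, division by $n!$ yields both lower bounds. ∎

We can now collect the bounds.

**Theorem 3.18.** *For a class $\mathcal C$ of finite ADFs, let $N_{\mathcal C}(n)$ be the number of isomorphism types of lattices $\mathit{sadm}(D)$, where $D\in\mathcal C$ has $n$ arguments. As $n\to\infty$, the following hold.*

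| Class $\mathcal C$ | $\log N_{\mathcal C}(n)$ |
|---|---|
| all ADFs; acyclic ADFs; acyclic bipolar ADFs | $(1+o(1))\,\beta_n$ |
| support-free ADFs; SETAFs; acyclic SETAFs | $(\tfrac12+o(1))\,\beta_n$ |
| AFs | $\tfrac{\log 3}{4}\,n^2+O(n\log n)$ |
| acyclic AFs | $\tfrac14\,n^2+O(n\log n)$ |

*Moreover, the number of antimatroids on an $n$-element set is $2^{(1+o(1))\beta_n}$.*

*Proof.* Every strongly admissible interpretation is contained in $\mathit{grd}(D)$, so it is determined by the arguments it decides. Hence $\mathit{sadm}(D)$ is isomorphic to a union-closed family of subsets of $A$. Alekseev's theorem gives the upper bound in the first row and in the last statement.

By Theorem 3.11, the antimatroids of Lemma 3.15 are realised by acyclic bipolar ADFs with $n$ arguments. Since $\log n!=o(\beta_n)$, each class in the first row satisfies
$$\liminf_{n\to\infty}\frac{\log N_{\mathcal C}(n)}{\beta_n}\ge1-2^{-r}$$
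for every $r$. Letting $r$ tend to infinity proves the first row. The same limit in Lemma 3.15 proves the last statement.

The upper bound in the second row is Lemma 3.16. For the lower bound, take $r=1$ in Lemma 3.15. Make the sources positive and the remaining element negative. These antimatroids are alternating and have only positive sources. By the proofs of Theorems 3.11 and 3.12, the rule system (3) realises each of them by an acyclic SETAF with $n$ arguments. Division by $n!$ gives the bound.

The last two rows are Lemma 3.17. ∎

## 4 Conclusion

We have sharpened the lattice theorem for strong admissibility to an exact description. The realisable sets of interpretations are the antimatroids on consistent sets of literals, and the lattices of finite ADFs are the finite join-distributive lattices. In the finite case, the dependency graph and the types of its vertices decide whether a lattice can be obtained without cycles, without support, from a SETAF or from an AF. Theorem 3.18 measures how many lattices each restriction leaves.

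Several questions remain. Our realisation of infinite lattices uses arguments with infinitely many parents, and we have not characterised the lattices of infinite ADFs in which every argument has finitely many. The dependency graph is easy to compute from an explicitly given lattice, but we have not determined the complexity of computing it from the acceptance formulas. Finally, acyclic and general ADFs have the same leading term in Theorem 3.18, although by Example 3.14 they do not give the same lattices. A finer count would show what proportion of the lattices need a cycle.

## References

[1] P. M. Dung, "On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games," *Artificial Intelligence*, vol. 77, pp. 321–357, 1995.

[2] G. Brewka and S. Woltran, "Abstract dialectical frameworks," in *Proc. KR*, 2010.

[3] G. Brewka, S. Ellmauthaler, H. Strass, J. P. Wallner, and S. Woltran, "Abstract dialectical frameworks revisited," in *Proc. IJCAI*, 2013.

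[4] P. Baroni and M. Giacomin, "On principle-based evaluation of extension-based argumentation semantics," *Artificial Intelligence*, vol. 171, pp. 675–700, 2007.

[5] M. Caminada and P. E. Dunne, "Strong admissibility revisited: Theory and applications," *Argument & Computation*, vol. 10, pp. 277–300, 2019.

[6] M. Caminada, "Strong admissibility and infinite argumentation frameworks," in *Proc. ECSQARU*, 2025.

[7] A. Keshavarzi Zafarghandi, R. Verbrugge, and B. Verheij, "Strong admissibility for abstract dialectical frameworks," in *Proc. SAC*, 2021. arXiv:2012.05997.

[8] A. Keshavarzi Zafarghandi, R. Verbrugge, and B. Verheij, "Strong admissibility for abstract dialectical frameworks," *Argument & Computation*, vol. 13, 2022.

[9] A. Keshavarzi Zafarghandi, W. Dvořák, R. Verbrugge, and B. Verheij, "How complex is the strong admissibility semantics for abstract dialectical frameworks?," in *Proc. COMMA*, pp. 200–211, 2022.

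[10] T. Linsbichler, J. Pührer, and H. Strass, "Characterizing realizability in abstract argumentation," arXiv:1603.09545, 2016.

[11] W. Dvořák, A. Keshavarzi Zafarghandi, and S. Woltran, "Expressiveness of SETAFs and support-free ADFs under 3-valued semantics," arXiv:2007.03581, 2020.

[12] R. P. Dilworth, "Lattices with unique irreducible decompositions," *Annals of Mathematics*, vol. 41, pp. 771–777, 1940.

[13] P. H. Edelman, "Meet-distributive lattices and the anti-exchange closure," *Algebra Universalis*, vol. 10, pp. 290–299, 1980.

[14] K. Adaricheva and J. B. Nation, "A class of infinite convex geometries," *Electronic Journal of Combinatorics*, vol. 23, no. 1, 2016. arXiv:1501.04174.

[15] B. Korte, L. Lovász, and R. Schrader, *Greedoids*. Springer, 1991.

[16] H. Yoshikawa, H. Hirai, and K. Makino, "A representation of antimatroids by Horn rules and its application to educational systems," arXiv:1508.05465, 2015.

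[17] D. Kleitman, "On Dedekind's problem: The number of monotone Boolean functions," *Proceedings of the American Mathematical Society*, vol. 21, pp. 677–682, 1969.

[18] V. B. Alekseev, "On the number of intersection semilattices" (in Russian), *Diskretnaya Matematika*, vol. 1, pp. 129–136, 1989.

[19] F. Echenique, "Counting combinatorial choice rules," *Games and Economic Behavior*, vol. 58, pp. 231–245, 2007.

[20] S. H. Nielsen and S. Parsons, "A generalization of Dung's abstract framework for argumentation: Arguing with sets of attacking arguments," in *Proc. ArgMAS*, 2006.

[21] N. Pippenger, "Entropy and enumeration of Boolean functions," *IEEE Transactions on Information Theory*, vol. 45, pp. 2096–2100, 1999.
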